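# Multi-Index Models and ReLU Networks Have an Explicit Threshold for Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random noiseless examples are needed to recover a multi-index model $f(x)=g(Wx)$, $W\in\mathbb R^{k\times d}$, exactly. For any input density and any fixed family of links built from algebraic, piecewise and exponential operations, the row space of $W$ becomes determined at $(1+o(1))\kappa d$ samples. Here $\kappa$ is the maximum of $\operatorname{codim}V/\mathbb P(\nabla g\notin V)$ over proper subspaces $V$, and $\kappa d$ can far exceed the number of parameters. We also find the directions that are recovered below the threshold. The same formula governs the recovery of shallow ReLU networks of growing width and of deep ReLU networks of fixed width. For a shallow Gaussian teacher of any width between logarithmic and exponential in $d$, the number of Gaussian samples needed is, with high probability, the number of free parameters or one more.

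## 1 Introduction

A basic question about any learning problem is how many random examples single out the target. Without noise, it is natural to guess that about one example per parameter is enough. For ReLU networks and other nonsmooth models this guess is hard to assess. Two different networks can agree on an open set, so a fresh example need not refute a wrong hypothesis, and a competitor can have activation patterns unrelated to those of the target. In this article we compute the sample size at which recovery becomes possible, and we show when the guess is right.

For single-index models with Gaussian inputs, the answer follows from the Bayes-optimal analysis of Barbier et al. (2019). For instance, the threshold is $n=d$ for the absolute value and $n=2d$ for one ReLU. Aubin et al. (2018) extended this analysis to several indices through a variational problem over overlap matrices. Later work on multi-index models has mostly concerned weak or approximate recovery by efficient algorithms (Troiani et al., 2025; Damian et al., 2025; Krzakala et al., 2026). We are not aware of a general formula for the exact recovery threshold with two or more indices.

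A second line of work studies the identifiability of ReLU networks from finite sets. Stock and Gribonval (2023) and Bona-Pellissier et al. (2022) give conditions for local identifiability, and the latter record the belief that parameter counting gives the right sample size. Bona-Pellissier et al. (2023) pose global identifiability from a finite set as an open problem. For a shallow network of width $k$, Xia and Xu (2025) construct $(2k+2)kd$ inputs, tailored to the network, that identify it globally, and they ask how far this number can be reduced.

### 1.1 Contributions

In all our results the inputs are i.i.d., and uniqueness is global among models of the teacher's size.

- Theorem 4 shows that the index space of a multi-index model becomes determined at $(1+o(1))\kappa d$ samples. It allows any input density, an unknown link from a parametric family, and any teacher of full rank.
- Theorem 6 describes the regime below the threshold. Directions are recovered in finitely many steps, along an explicit chain of subspaces.
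- Theorem 8 proves the same formula for the weights of a shallow ReLU network, whose width may be much larger than $d$. Theorem 12 proves it for the function computed by a nondegenerate deep network of fixed widths.
- Theorem 11 determines the sample complexity of a shallow Gaussian teacher to within one sample. It is $p$ or $p+1$, where $p=k(d+1)+1$.

### 1.2 Relation to prior works

Unlike Barbier et al. (2019) and Aubin et al. (2018), we need no prior and no known link, and our threshold formula does not need Gaussian inputs. Unlike theirs, our results do not cover noise. For Gaussian teachers, Theorem 11 lowers the count of Xia and Xu (2025) by a factor of about $2k$, using inputs that are independent of the network.

Several of our tools are borrowed. Lemma 1 is a dimension count of the kind used by Sontag (2002) and Amir et al. (2023) for analytic families, adapted to functions that may agree on open sets. Lemma 2 is a version of the matroid sampling theorem of Karger (1998), which we prove with the normalization of Kent and Tyler (1991) and Forster (2002). The chain in Theorem 6 is a principal partition in the sense of submodular optimization (Fujishige, 2005).

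Karhadkar et al. (2023) reduce a statement about generic inputs to the ranks of groups of columns of the activation matrix, and then estimate these ranks probabilistically. Section 4 uses this technique too. The estimates it requires extend those of Erdős (1945) and Odlyzko (1988) from independent bits to the dependent activations of a wide layer.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{0,t\}$, and $\operatorname{row}(W)$ for the row space of $W$. The inputs $x_1,x_2,\ldots\in\mathbb R^d$ are i.i.d. with a Lebesgue density. An *interpolant* is a model that agrees with the teacher $f$ on $x_1,\dots,x_n$.

A set or function is *definable* if it is first-order definable, with real constants, in the ordered real field with exponentiation. This includes polynomials, maxima, ReLU, sigmoid, softmax, and their compositions. The structure is o-minimal (Wilkie, 1996), so the following facts hold (van den Dries, 1998).

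- A definable subset of $\mathbb R^m$ is a finite union of connected $C^1$ manifolds. Its dimension is the largest of theirs, with $\dim\emptyset=-\infty$. It has dimension below $m$ if and only if its interior is empty, and it is then a null set.
- A definable function is $C^1$ on a definable open set of full measure. In particular, an integer-valued one is locally constant almost everywhere.
- For a definable map, the set $Y_e$ of points whose fiber has dimension $e$ is definable, and its preimage has dimension $\dim Y_e+e$.

Two functions agree *accidentally* at $x$ if they agree at $x$ but on no neighborhood of $x$. Each accidental agreement costs one parameter.

**Lemma 1.** *Let $f$ be definable and let $(h_\theta)_{\theta\in\Theta}$ be a definable family of functions on $\mathbb R^d$. Almost surely, for every $m\ge0$, the set of $\theta$ for which $h_\theta$ agrees accidentally with $f$ at $m$ or more of $x_1,\dots,x_n$ has dimension at most $\dim\Theta-m$. In particular, it is empty if $m>\dim\Theta$.*

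*Proof.* The set $B_\theta$ of points of accidental agreement has empty interior, so $\dim B_\theta\le d-1$. Hence
$$Z=\{(\theta,x_1,\dots,x_m): x_j\in B_\theta\text{ for all }j\}$$
has dimension at most $\dim\Theta+m(d-1)$. Project $Z$ to $\mathbb R^{md}$. The points whose fiber has dimension greater than $\dim\Theta-m$ form a set of dimension less than $md$, which is null. Apply this to every $m$-element subset of the sample. ∎

For a random vector $b\in\mathbb R^k$ with i.i.d. copies $b_1,\dots,b_n$, define
$$\kappa(b)=\max_{V\subsetneq\mathbb R^k}\frac{\operatorname{codim}V}{\mathbb P(b\notin V)},\qquad N(V)=\#\{j\in[n]:b_j\notin V\},$$
where $V$ ranges over linear subspaces. The maximum is attained because $\mathbb P(b\in V)$ is upper semicontinuous on each Grassmannian. Taking $V=0$ shows that $\kappa\ge k$. We have $\kappa=\infty$ exactly when $b$ lies almost surely in a fixed hyperplane.

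**Lemma 2.** *Let $\kappa<\infty$, $\epsilon\in(0,1)$, $D>0$ and $n\ge(1+\epsilon)\kappa D$. With probability at least $1-ke^{-\epsilon^2D/4}$, every subspace $V$ satisfies $N(V)\ge D\operatorname{codim}V$.*

The proof is in Appendix A. We also use the Chernoff bound for a binomial variable $B$:
$$\mathbb EB\le(1-\epsilon)t\quad\Longrightarrow\quad\mathbb P(B\ge t)\le e^{-\epsilon^2t/2}.\tag{1}$$

## 3 Multi-index models: the threshold for recovering the index space

Let $(g_\lambda)_{\lambda\in\mathbb R^s}$ be a definable family of links $\mathbb R^k\to\mathbb R$, and let $d>k$. The models are the functions $x\mapsto g_\lambda(W'x)$ with $W'\in\mathbb R^{k\times d}$. The teacher is $f(x)=g(Wx)$, where $g$ belongs to the family and $W$ has rank $k$. In this section $\kappa$ and $N$ refer to
$$b=\nabla g(Wx).$$

Let $\mathcal I$ be the set of interpolants $(\lambda,W')$. We put
$$V(W')=\{u\in\mathbb R^k:W^Tu\in\operatorname{row}(W')\},\qquad \Delta(V)=d\operatorname{codim}V-N(V).$$
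Thus $V(W')$ records the teacher's directions that $W'$ has found. Each missed direction frees about $d$ parameters. On the other hand, each sample with $b_j\notin V(W')$ can only be fitted accidentally. The quantity $\Delta$ is the balance of these two effects.

**Proposition 3.**

*(a) Almost surely, for every integer $t$, the interpolants with $\Delta(V(W'))\le t$ form a set of dimension at most $t+k^2+s$.*

*(b) Fix a subspace $V$. Almost surely, $\mathcal I$ contains a manifold through the teacher of dimension at least $(d-k)\operatorname{codim}V-N(V)$. Its points have pairwise distinct row spaces, all of dimension $k$.*

Combining these bounds with Lemma 2 gives the threshold. The proofs for this section are in Appendix B.

**Theorem 4.** *Let $\epsilon\in(0,1)$.*

*(a) If $n\ge(1+\epsilon)\kappa(d+k^2+s+1)$, then with probability at least $1-ke^{-\epsilon^2d/4}$ every interpolant has $\operatorname{row}(W')=\operatorname{row}(W)$.*

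*(b) If $n\le(1-\epsilon)\kappa(d-k)$, then with probability at least $1-e^{-\epsilon^2(d-k)/2}$ there is a continuum of interpolants with distinct row spaces.*

The two bounds match to first order whenever $k^2+s=o(d)$. Parameter counting predicts $kd$ samples, so it is correct to first order only when $\kappa=(1+o(1))k$.

**Example 5.**

- If $g$ is analytic and not invariant along any direction, then $\mathbb P(b\in V)=0$ for every proper $V$. So $\kappa=k$.
- If $g(z)=\max_iz_i$, then $1/\kappa$ is the smallest probability with which a coordinate attains the maximum.
- Let $g(z)=\sum_i\sigma(z_i)$, with orthonormal rows and standard Gaussian inputs. Then $b$ is uniform on $\{0,1\}^k$ and $\mathbb P(b\in V)\le2^{-\operatorname{codim}V}$. So $\kappa=k/(1-2^{-k})$.
- Let $g(z)=\sigma(z_1)+\sigma(z_2)$, with standard Gaussian inputs and rows at angle $\phi\in(0,\pi)$. Each of $(1,0)$ and $(0,1)$ has probability $\phi/2\pi$, and each of $(0,0)$ and $(1,1)$ has probability $(\pi-\phi)/2\pi$. So
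$$\kappa=\max\Big\{\frac{4\pi}{\pi+\phi},\ \frac\pi\phi\Big\}.$$
The threshold changes form at $\phi=\pi/3$ and diverges as $\phi\to0$.

### 3.1 Partial recovery

Part of the index space can be recovered before the threshold is reached. For $\alpha>0$ and any subspace $V\subseteq\mathbb R^k$, let
$$\Psi_\alpha(V)=\operatorname{codim}V-\alpha\,\mathbb P(b\notin V).$$

**Theorem 6.** *Fix the family of links, the link $g$, and the law of $Wx$. For all but finitely many $\alpha$, the function $\Psi_\alpha$ has a unique maximizer $V_\alpha$, and $V_\alpha$ increases with $\alpha$. Let $d\to\infty$ and $n/d\to\alpha$ for such an $\alpha$. Then $\dim\mathcal I/d\to\Psi_\alpha(V_\alpha)$ in probability, and the following hold with probability tending to one.*

*(a) Outside a subset of $\mathcal I$ of smaller dimension, every interpolant has $\operatorname{row}(W')\cap\operatorname{row}(W)=W^TV_\alpha$.*

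*(b) An estimator that sees only the data and the family of links returns $W^TV_\alpha$ exactly.*

For two ReLUs at angle $\phi<\pi/3$, the direction of the sum of the two rows is recovered at $\alpha=2\pi/(\pi-\phi)$. The whole plane is recovered at $\alpha=\pi/\phi$.

## 4 Shallow ReLU networks: recovering the weights at large width

Theorem 4 is not sharp once $k^2$ is comparable to $d$, and for $k\ge d$ the index space says nothing about the weights. For shallow networks we can instead work with activation patterns. Write $\bar x=(x,1)$ and let
$$f(x)=v_0+\sum_{i=1}^kv_i\,\sigma(\langle w_i,\bar x\rangle),\qquad w_i\in\mathbb R^{d+1}.$$
Up to rescaling of the neurons, there are $p=k(d+1)+1$ real parameters. Let $\tau$ be the least $n$ for which every interpolant of the same architecture computes $f$.

Let $\hat w_i$ consist of the first $d$ coordinates of $w_i$. The teacher is *rationally independent* if the vectors $v_i\hat w_i$ are linearly independent over $\mathbb Q$. This holds for almost every teacher, at any width.

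The pattern $a(x)\in\{0,1\}^k$ has entries $\mathbf 1\{\langle w_i,\bar x\rangle>0\}$. In this section $\kappa$ and $N$ refer to $b=a(x)$. Call the affine functions $0$, $1$, $a_i$ and $1-a_i$ on $\mathbb R^k$ *trivial*. A set of patterns is *rich* if every affine function that maps it into $\{0,1\}$ is trivial. A rich set spans $\mathbb R^k$ affinely, because a nonzero function vanishing on it would have a nontrivial multiple.

**Proposition 7.** *Let the teacher be rationally independent. Almost surely, the following two conditions together imply that every interpolant equals the teacher up to permutation and positive rescaling of the neurons.*

*(i) $N(V)\ge(d+1)\operatorname{codim}V+2$ for every proper subspace $V$.*

*(ii) The patterns $a(x_1),\dots,a(x_n)$ remain rich after the removal of any one sample.*

To control (ii), let $\eta$ be the minimum of $\mathbb P(\varphi(a(x))\notin\{0,1\})$ over nontrivial affine functions $\varphi$.

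**Theorem 8.** *There is a universal constant $C$ with the following property. Let the teacher be rationally independent, let $\eta>0$, and let $\epsilon\in(0,1)$.*

*(a) If $n\ge(1+\epsilon)\kappa(d+3)$ and $n\ge Ck\eta^{-1}\log(2/\eta)$, then $\mathbb P(\tau>n)\le ke^{-\epsilon^2d/4}+2e^{-\eta n/5}$.*

*(b) If $n\le(1-\epsilon)\kappa d$, then $\mathbb P(\tau\le n)\le e^{-\epsilon^2d/2}$.*

Since $\kappa\ge k$, we obtain $\tau=(1+o(1))\kappa d$ with high probability whenever $\log(2k)=o(d)$ and $\eta$ is bounded below. Both results are proved in Appendix C.

### 4.1 Gaussian teachers

Now let $x\sim\mathcal N(0,I_d)$, and let $\nu$ be the law of $a(x)$ for fixed weights. Write $a_i(x)=\mathbf 1\{\langle\omega_i,x\rangle>t_i\}$ with unit vectors $\omega_i$. The layer is *$\mu$-incoherent* if $|t_i|\le\mu$ for all $i$ and $|\langle\omega_i,\omega_l\rangle|\le\mu$ for all $i\ne l$.

To verify (i) with no samples to spare, we need $\nu(V)$ to be smaller than $\dim V/k$ by a constant factor. For $k\gg d$ the activations are far from independent, since most patterns cannot occur. The next two lemmas treat large and small subspaces.

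**Lemma 9.** *There are universal constants $r_0$ and $\mu_0>0$ such that every $\mu_0$-incoherent layer satisfies the following: (a) $\nu(V)\le1/100$ if $\operatorname{codim}V\ge r_0$; (b) $\nu(V)\le3/5$ for every proper $V$; (c) $\eta\ge1/5$.*

**Lemma 10.** *There is a universal constant $C$ with the following property. Let the $w_i$ be i.i.d. $\mathcal N(0,I_{d+1})$ and let $q=\min\{k,d\}\ge C\log(2kd)$. With probability at least $1-e^{-q/100}$, every subspace with $\dim V\le k/30$ has $\nu(V)\le e^{-q/100}$.*

**Theorem 11.** *There is a universal constant $C$ with the following property. Fix $v_0$ and nonzero $v_1,\dots,v_k$. Let the $w_i$ and the inputs be independent standard Gaussian vectors. If $q=\min\{k,d\}\ge C\log(2kd)$, then*
$$\mathbb P\big(\tau\in\{p,\,p+1\}\big)\ge1-e^{-q/C}.$$

The proofs are in Appendix D. So for a typical wide teacher, parameter counting is correct to within one sample.

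## 5 Extension to deep networks

Consider a fully connected ReLU network with biases, scalar output, and fixed hidden widths $k=k_1,k_2,\dots,k_{L-1}$. It has the form $g_\lambda(Wx)$, where $\lambda\in\mathbb R^s$ collects all parameters except $W$. Theorems 4 and 6 therefore apply to it as they stand.

To recover the whole function, the teacher should have no idle parameters. Let $p_0=k^2+s-\sum_lk_l$. Call a tuple $(z_1,\dots,z_{p_0})$ of points of $\mathbb R^k$ *regular for* $(M,\lambda)$ if no preactivation of the network $z\mapsto g_\lambda(Mz)$ vanishes on it, and the Jacobian of its $p_0$ outputs with respect to $(M,\lambda)\in\mathbb R^{k\times k}\times\mathbb R^s$ has rank $p_0$.

Call $\lambda$ *nondegenerate* if some tuple is regular for $(I,\lambda)$. This says that the functional dimension is the number of parameters minus the number of hidden neurons. It holds on a nonempty open set whenever all hidden widths are at least two (Grillo and Montúfar, 2026).

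**Theorem 12.** *For almost every nondegenerate $\lambda$ the following holds. Let $d\to\infty$, with $Wx$ having a fixed law with an everywhere positive density. Then $\kappa=\kappa(\nabla g_\lambda(Wx))$ is finite, and $\tau/d\to\kappa$ in probability.*

The proof is in Appendix E.

## 6 Conclusion

Exact recovery from random examples is governed by how much probability the gradient of the link places on each subspace. This gives a sharp threshold for multi-index models and ReLU networks, and it locates the sample complexity of wide shallow Gaussian teachers to within one sample.

Our results are information-theoretic and assume exact labels. They give no efficient algorithm and no stability bound. We have not decided between $p$ and $p+1$ in Theorem 11, and deep networks whose widths are proportional to $d$ remain open.

## References

- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
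- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS, 2018.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
- J. Bona-Pellissier, F. Malgouyres, F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. NeurIPS, 2022.
- J. Bona-Pellissier, F. Bachoc, F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. Machine Learning, 2023.
- A. Damian, J. Lee, J. Bruna. The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models. NeurIPS, 2025.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- P. Erdős. On a lemma of Littlewood and Offord. Bull. AMS, 1945.
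- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- S. Fujishige. *Submodular Functions and Optimization*. Elsevier, 2005.
- D. Karger. Random sampling and greedy sparsification for matroid optimization problems. Math. Programming, 1998.
- K. Karhadkar, M. Murray, H. Tseran, G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
- J. Kent, D. Tyler. Redescending M-estimates of multivariate location and scatter. Ann. Statist., 1991.
- M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- F. Krzakala, P. Mergny, V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183, 2026.
- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. JCTA, 1988.
- E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. J. Nonlinear Sci., 2002.
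- P. Stock, R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. Constr. Approx., 2023.
- E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. AISTATS, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. JAMS, 1996.
- Y. Xia, Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.

## Appendix A. Details on sampling subspaces

*Proof of Lemma 2.* Rescaling $b$ changes neither $\kappa$ nor $N$, so assume $\|b\|\le1$. Fix $\kappa<\kappa''<\kappa'$. For positive definite $Q$ let
$$\Phi(Q)=\kappa'\,\mathbb E\log(1+b^TQb)-\log\det Q.$$

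We first show that $\Phi$ has a minimizer. Take a minimizing sequence, with eigenvalues $\gamma_1\ge\dots\ge\gamma_k$. Pass to a subsequence whose orthonormal eigenbases converge to $(q_1,\dots,q_k)$.

For $\delta\in(0,1)$, let $i(b)$ be the first index with $|\langle q_i,b\rangle|>2\delta$, or $k+1$ if there is none. As $\delta\downarrow0$, the probability $\mathbb P(i(b)\le m)$ tends to $\mathbb P(b\notin\{q_1,\dots,q_m\}^\perp)\ge m/\kappa$. Fix $\delta$ so that $\mathbb P(i(b)\le m)\ge m/\kappa''$ for all $m\in[k]$.

Put $\ell_i=\max\{0,\log\gamma_i\}$ and $\ell_{k+1}=0$. Far along the sequence, $\log(1+b^TQb)\ge\ell_{i(b)}+2\log\delta$ for all $b$. Summation by parts gives
$$\mathbb E\,\ell_{i(b)}=\sum_{m=1}^k(\ell_m-\ell_{m+1})\,\mathbb P(i(b)\le m)\ge\frac1{\kappa''}\sum_{m=1}^k\ell_m.$$
Therefore
$$\Phi(Q)\ge\sum_i\Big(\frac{\kappa'}{\kappa''}\ell_i-\log\gamma_i\Big)+2\kappa'\log\delta.$$
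Each summand is nonnegative and tends to infinity as $\gamma_i\to0$ or $\gamma_i\to\infty$. So the eigenvalues stay in a compact subset of $(0,\infty)$, and a minimizer $Q$ exists.

The gradient of $\Phi$ vanishes at $Q$. This says that
$$u=\frac{Q^{1/2}b}{\sqrt{1+b^TQb}}\quad\text{satisfies}\quad\mathbb E\,uu^T=I/\kappa'.$$
Also $\|u\|\le1$. With $m_0=n/\kappa'>D$, the matrix Chernoff inequality (Tropp, 2012) states that
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_ju_ju_j^T\Big)\le D\Big)\le k\exp\Big(-\frac{(m_0-D)^2}{2m_0}\Big).$$

Outside this event, let $\Pi$ be the orthogonal projection onto $(Q^{1/2}V)^\perp$. Since $\Pi u_j=0$ when $b_j\in V$,
$$N(V)\ge\sum_j\|\Pi u_j\|^2\ge D\operatorname{codim}V.$$
Let $\kappa'\downarrow\kappa$. The limit of $(m_0-D)^2/(2m_0)$ is at least $\epsilon^2D/(2+2\epsilon)\ge\epsilon^2D/4$. ∎

## Appendix B. Details on multi-index models

After an invertible linear change of the input, we may assume that $W=[I_k,0]$. We write $x=(z,\xi)$ with $z\in\mathbb R^k$. Almost surely $g$ is $C^1$ near every $z_j$.

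*Proof of Proposition 3.* (a) Write $W'=[P,Q]$ and let $c=\operatorname{codim}V(W')$. The projection of $\operatorname{row}(W')$ to the last $d-k$ coordinates has image $\operatorname{row}(Q)$ and kernel $V(W')\times\{0\}$. Hence $\operatorname{rank}Q\le c$. The set
$$\Theta_c=\{(\lambda,P,Q):\operatorname{rank}Q\le c\}$$
has dimension at most $s+k^2+cd$, because $Q$ is the product of a $k\times c$ and a $c\times(d-k)$ matrix.

Suppose that an interpolant agrees with $f$ near $x_j$. It is constant along $\ker W'$, so $\nabla f(x_j)=(b_j,0)$ is orthogonal to $\ker W'$. This means that $b_j\in V(W')$. So every interpolant has at least $N(V(W'))$ accidental agreements.

Apply Lemma 1 to each $\Theta_c$. The interpolants with $\operatorname{codim}V(W')=c$ and $N(V(W'))=m$ form a definable set of dimension at most $cd-m+k^2+s$. Take the finite union over the pairs with $cd-m\le t$.

(b) Let $\mathcal U$ be the space of $k\times(d-k)$ matrices with columns in $V^\perp$. For $U\in\mathcal U$, the model with link $g$ and $W'=[I,U]$ has labels $F(U)=(g(z_j+U\xi_j))_j$.

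Let $R$ be the rank of the linear map
$$\dot U\mapsto\big(\langle\nabla g(z_j),\dot U\xi_j\rangle\big)_j$$
on $\mathcal U$, regarded as a function of the sample. It is definable and integer-valued, so it is almost surely constant near the sample. The rank of $DF(U)$ is the value of $R$ at the sample $(z_j+U\xi_j,\xi_j)_j$. Hence $F$ has constant rank near $0$.

The coordinates with $b_j\in V$ vanish in $DF(0)$, so this rank is at most $N(V)$. The constant rank theorem gives the required manifold. Distinct matrices $[I,U]$ have distinct row spaces. ∎

*Proof of Theorem 4.* (a) Apply Lemma 2 with $D=d+k^2+s+1$. On the resulting event, every proper $V$ has $\Delta(V)\le-(k^2+s+1)$. By Proposition 3(a), no interpolant has a proper $V(W')$. So $\operatorname{row}(W')\supseteq\operatorname{row}(W)$, and equality holds because $W'$ has $k$ rows.

(b) Let $V$ attain $\kappa$ and have codimension $c$. Then $\mathbb EN(V)\le(1-\epsilon)c(d-k)$, also when $\kappa=\infty$. By (1), $N(V)<c(d-k)$ with the stated probability. Apply Proposition 3(b). ∎

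*Proof of Theorem 6.* Write $P(V)=\mathbb P(b\in V)$. For any two subspaces,
$$P(V+V')-P(V')\ge P(V)-P(V\cap V')\ge0.$$
Since dimension is modular, it follows for $\alpha\le\alpha'$ that
$$\Psi_\alpha(V\cap V')+\Psi_{\alpha'}(V+V')\ge\Psi_\alpha(V)+\Psi_{\alpha'}(V').\tag{2}$$

The maximum of $\Psi_\alpha$ in codimension $c$ is attained, and it is an affine function of $\alpha$ with intercept $c$. So for all but finitely many $\alpha$, one codimension beats all others by some $\gamma>0$. Let $V_\alpha$ be a maximizer in that codimension.

If $V\ne V_\alpha$ has the same codimension, then $V\cap V_\alpha$ and $V+V_\alpha$ do not. By (2) with $\alpha'=\alpha$, we get $\Psi_\alpha(V)\le\Psi_\alpha(V_\alpha)-2\gamma$. Thus $V_\alpha$ beats every other subspace by at least $\gamma$. Applying (2) to $V_\alpha$ and $V_{\alpha'}$ shows that $V_\alpha\cap V_{\alpha'}$ maximizes $\Psi_\alpha$, so $V_\alpha\subseteq V_{\alpha'}$.

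The subspaces of $\mathbb R^k$ form a VC class, so $\sup_V|\Delta(V)/d-\Psi_\alpha(V)|\to0$ in probability. Put $\Delta^*=\Delta(V_\alpha)$. With probability tending to one, $\Delta(V)<\Delta^*-4k^2-2s$ for all $V\ne V_\alpha$.

Let $\mathcal E$ be the set of interpolants with $V(W')\ne V_\alpha$, and let $\mathcal M$ be the manifold of Proposition 3(b) for $V_\alpha$. Proposition 3 gives
$$\dim\mathcal E<\Delta^*-3k^2-s,\qquad\Delta^*-k^2\le\dim\mathcal M\le\dim\mathcal I\le\Delta^*+k^2+s.$$
This proves the limit and (a).

For (b), call an interpolant *typical* if $W'$ has rank $k$ and all its neighborhoods in $\mathcal I$ have dimension at least $\dim\mathcal I-2k^2-s$. The estimator returns the intersection of the row spaces of all typical interpolants.

Those neighborhoods have dimension greater than $\dim\mathcal E$, so a typical interpolant is a limit of points of $\mathcal I\setminus\mathcal E$. Row spaces vary continuously at matrices of rank $k$, so its row space contains $W^TV_\alpha$. Conversely, all points of $\mathcal M$ are typical, and they include the teacher and a point outside $\mathcal E$. Hence the intersection is exactly $W^TV_\alpha$. ∎

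## Appendix C. Details on shallow ReLU networks

*Proof of Proposition 7.* Normalize each competitor so that $v'_i\in\{\pm1\}$ for $i\in[k]$. A neuron with zero output weight is represented by $w_i'=0$. Let $e$ be the last basis vector of $\mathbb R^{d+1}$. For a pair of patterns $(a,a')$, consider the equation
$$v_0'e+\sum_ia'_iv'_iw'_i=v_0e+\sum_ia_iv_iw_i.\tag{3}$$

Fix the signs $v_i'$ and a set of pairs whose second components have rank $r'$. The parameters $(w',v_0')$ that satisfy (3) for all these pairs form an affine space, possibly empty, of dimension at most $(d+1)(k-r')+1$. There are finitely many such spaces, and they do not depend on the sample. So almost surely Lemma 1 holds for all of them, and no teacher preactivation vanishes on the sample.

Take an interpolant, and let $S$ be the set of $j$ such that it agrees with $f$ near $x_j$. For $j\in S$, choose a nearby point $x_j'$ with the same teacher pattern, around which the interpolant's pattern is constant. Comparing the two affine functions near $x_j'$ shows that the two patterns there satisfy (3).

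Collect these patterns as the columns of matrices $A,A'\in\{0,1\}^{k\times S}$, of ranks $r$ and $r'$. All agreements outside $S$ are accidental, so Lemma 1 gives
$$n-|S|\le(d+1)(k-r')+1.\tag{4}$$

Let $y\in\mathbb Q^S$ satisfy $A'y=0$. The first $d$ coordinates of (3) give $\sum_i(Ay)_iv_i\hat w_i=0$, so $Ay=0$ by rational independence. The kernel of $A'$ has a rational basis. Hence $\operatorname{row}(A)\subseteq\operatorname{row}(A')$ and $r\le r'$.

Let $V$ be the column space of $A$. By (4),
$$N(V)\le n-|S|\le(d+1)\operatorname{codim}V+1.$$
Condition (i) forces $V=\mathbb R^k$. Therefore $r=r'=k$, the two row spaces coincide, and $|S|\ge n-1$. By (ii), the columns of $A$ are rich.

Each row of $A'$ is now a nonzero binary vector of the form $u^TA$. By richness, $u$ is a standard basis vector. Since $A'$ has rank $k$, we have $A'=A$ after permuting the neurons.

The columns of $A$ span $\mathbb R^k$ affinely, so (3) yields $v_0'=v_0$ and $v_i'w_i'=v_iw_i$. Thus $w_i'$ is a nonzero multiple of $w_i$. The multiple is positive because the two neurons have the same activity at the points $x_j'$. ∎

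**Lemma 13.** *There is a universal constant $C$ such that, if $\eta>0$ and $n\ge Ck\eta^{-1}\log(2/\eta)$, then (ii) fails with probability at most $2e^{-\eta n/5}$.*

*Proof.* It suffices that two disjoint groups of $m=\lfloor n/2\rfloor$ samples both be rich. Suppose that a group is not rich, and let $B$ index a maximal affinely independent subset of its patterns.

If $|B|=k+1$, an offending function $\varphi$ is determined by these patterns and its $k+1$ binary values on them. If $|B|\le k$, choose by a fixed rule a nontrivial $\varphi$ that vanishes on these patterns. It then vanishes on the whole group.

In both cases $\varphi$ is determined by the samples in $B$ and at most $k+1$ bits, and it is binary on all the other samples of the group. A union bound over $B$ and the bits bounds the probability by
$$\Big(\frac{2em}{k+1}\Big)^{k+1}e^{-\eta(m-k-1)}.$$
For large $C$ this is at most $e^{-\eta m/2}\le e^{-\eta n/5}$. ∎

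*Proof of Theorem 8.* Since $\eta>0$, the patterns of positive probability are rich. In particular, $\kappa<\infty$. For (a), Lemma 2 with $D=d+3$ gives (i), Lemma 13 gives (ii), and Proposition 7 applies.

For (b), let $U\in\mathbb R^{k\times(d+1)}$ have rows $U_i$, and let $u_0\in\mathbb R$. Replace $w_i$ by $w_i+tU_i/v_i$ and $v_0$ by $v_0+tu_0$. At a point $x$ where no preactivation vanishes, and for small $t$, the output changes by
$$t\,\big(a(x)^TU\bar x+u_0\big).\tag{5}$$
The patterns of positive probability span affinely. So if $(U,u_0)\ne0$, the function changes for all small $t\ne0$.

Let $V$ attain $\kappa$ and have codimension $c$. By (1), $N(V)<cd$ with probability at least $1-e^{-\epsilon^2d/2}$. Take $u_0=0$ and let the columns of $U$ lie in $V^\perp$. The vanishing of (5) on the sample then imposes at most $N(V)$ linear equations on $c(d+1)$ unknowns. A nonzero solution gives an interpolant different from $f$. ∎

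## Appendix D. Details on Gaussian teachers

We use the theorem of Erdős (1945): if $u\in\mathbb R^m$ has no zero entry, then $\langle u,a\rangle$ takes any given value on at most $2^m/\sqrt m$ points of $\{0,1\}^m$.

*Proof of Lemma 9.* We claim that, for suitable $r_0$ and $\mu_0$,
$$\mathbb P(\langle u,a(x)\rangle=t)\le1/100\tag{6}$$
for every $t$ and every $u$ with $m\ge r_0$ nonzero entries. The idea is that neurons close to their thresholds can be switched freely without disturbing the others.

Discard the neurons with $u_i=0$, and let $E$ be the event in (6). Fix an integer $K$ with $25/K+2\sqrt{2/K}\le1/200$. Below, $o(1)$ refers to $m\to\infty$ and $\mu\to0$, uniformly over $\mu$-incoherent layers. Put
$$h_i(x)=\langle\omega_i,x\rangle-t_i,\qquad\delta=K/m,\qquad T(x)=\{i:|h_i(x)|\le\delta\}.$$

**Step 1: the number of neurons near their thresholds.** The density of $h_i$ on $[-\delta,\delta]$ is $(1+o(1))/\sqrt{2\pi}$. For $i\neq l$, the density of $(h_i,h_l)$ on $[-\delta,\delta]^2$ is $(1+o(1))/(2\pi)$. Hence the mean and the variance of $|T(x)|$ are both $\sqrt{2/\pi}\,K+o(1)$. By Chebyshev's inequality,
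$$\mathbb P\big(|T(x)|\notin[K/2,K]\big)\le25/K.$$

**Step 2: switching maps.** Fix $T$ with $K/2\le|T|\le K$, and assume $4K\mu<1$. Let $(\omega_i^*)_{i\in T}$ be the dual basis of $(\omega_i)_{i\in T}$ in their span. The inverse Gram matrix has absolute row sums at most $2$. So $|\langle\omega_i^*,\omega_l\rangle|\le2\mu$ for $l\notin T$. For $R\subseteq T$ define
$$F_R(x)=x-2\sum_{i\in R}h_i(x)\,\omega_i^*.$$
This is an affine involution, so it preserves volume. It negates $h_i$ for $i\in R$ and fixes $h_i$ for $i\in T\setminus R$.

Let $C_T=\{x:T(x)=T\}$. On $C_T$, the map $F_R$ changes each $h_l$ with $l\notin T$ by at most $\rho=4K\mu\delta<\delta$, and so it preserves its sign. It moves only the projection of $x$ onto the span of $(\omega_i)_{i\in T}$. The squared norm of this projection is at most $2K(\delta+\mu)^2=o(1)$ both before and after the move. So the Gaussian density changes by a factor of at most $2$.

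**Step 3: counting.** Let $G_T$ be the set of $x\in C_T$ with $|h_l(x)|>\delta+\rho$ for all $l\notin T$. Then $F_R(G_T)\subseteq C_T$.

For almost every $y\in C_T$, the points $F_R(y)$ show each pattern on $T$ exactly once, and they share one pattern outside $T$. By Erdős's theorem, at most $2^{|T|}/\sqrt{|T|}$ of them lie in $E$. Therefore
$$2^{|T|}\,\mathbb P(E\cap G_T)\le2\sum_{R\subseteq T}\mathbb P\big(F_R(E\cap G_T)\big)\le\frac{2\cdot2^{|T|}}{\sqrt{|T|}}\,\mathbb P(C_T).$$

The probability that some $|h_l|$ lies in $(\delta,\delta+\rho]$ is at most $m\rho=4K^2\mu$. Summing over $T$ gives
$$\mathbb P(E)\le25/K+4K^2\mu+2\sqrt{2/K}.$$
This proves (6) for large $r_0$ and small $\mu_0$.

**Step 4: the three bounds.** Decrease $\mu_0$ so that any set of at most $r_0$ coordinates of $a(x)$ is within total variation distance $1/20$ of the uniform law.

If $\operatorname{codim}V\ge r_0$, then $V^\perp$ contains a vector with at least $r_0$ nonzero entries, and (6) gives (a). For (b) and (c), linear parts with at least $r_0$ nonzero entries are also covered by (6). For the others we compare with uniform bits.

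A nonzero linear form vanishes on at most half of the cube, which gives (b). A nontrivial affine function of at most one bit is non-binary on at least half of the cube. One that depends on two or more bits takes at least three values as two of those bits vary, so it is non-binary on at least a quarter of the cube. Hence $\eta\ge1/4-1/20=1/5$. ∎

*Proof of Lemma 10.* Let $\Gamma=\sum_a\nu(\{a\})^2$ be the probability that two independent inputs have the same pattern. Averaging over the weights gives
$$\mathbb E\Gamma=\mathbb E(1-\vartheta/\pi)^k,$$
where $\vartheta$ is the angle between two independent copies of $\bar x$.

Let $\phi_d$ denote the standard Gaussian density on $\mathbb R^d$. Central projection onto the hyperplane $\{\bar x\}$ carries the uniform law on the upper hemisphere of $S^d$ to the density
$$\int_0^\infty2\phi_1(t)\,t^d\phi_d(tx)\,dt\ge\frac{\phi_d(x)}{9d}.$$
For the inequality we kept only $t\in[1-1/d,1]$. So the direction of $\bar x$ has density at most $18d$ with respect to the uniform law on $S^d$. Since $\int_0^\pi\sin^{d-1}\vartheta\,d\vartheta\ge2/d$, the density of $\vartheta$ is at most $9d^2\sin^{d-1}\vartheta$.

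Put $\beta=k/(\pi(d-1))$. On $[0,\pi]$ we have
$$e^{-\beta\vartheta}\sin\vartheta\le\frac{\sin\vartheta}{1+\beta\sin\vartheta}\le\frac1{1+\beta}.$$
It follows that $\mathbb E\Gamma\le30d^2(1+\beta)^{-(d-1)}$.

Let $H=(d-1)\beta/(1+\beta)$, and note that $H\ge q/9$. By Markov's inequality, $\Gamma\le e^{0.09H}\,\mathbb E\Gamma$ with probability at least $1-e^{-q/100}$. Assume this event.

Let $\dim V=r\le k/30$. Some $r$ coordinates determine every vector of $V$. Also, $r$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{l\le d}\binom rl$ regions. So for any $y\ge1$, the number of patterns of positive probability in $V$ is at most
$$\sum_{l\le d}\binom rl\le y^d(1+1/y)^r\le y^de^{r/y}.$$

Take $y=1+\beta/2\le2k$. Then $r/y\le(2\pi/30)H\le0.21H$, and $(y/(1+\beta))^{d-1}\le e^{-H/2}$. By the Cauchy–Schwarz inequality,
$$\nu(V)^2\le y^de^{r/y}\,\Gamma\le60d^2k\,e^{-H/5}\le60d^2k\,e^{-q/45}.$$
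For large $C$ this is at most $e^{-q/50}$. ∎

*Proof of Theorem 11.* Taking $C$ large makes both $k$ and $d$ large. The teacher is almost surely rationally independent. Gaussian tail bounds and a union bound show that the layer is $\mu_0$-incoherent with probability at least $1-C_1k^2e^{-d/C_1}$, for a universal $C_1$. Fix weights with these properties that also satisfy the conclusion of Lemma 10.

**Lower bound.** If $n<p$, the vanishing of (5) on the sample is a system of fewer than $p$ linear equations in the $p$ unknowns $(U,u_0)$. Since $\eta>0$, a nonzero solution gives an interpolant different from $f$. So $\tau\ge p$ almost surely.

**Upper bound.** Every subspace of dimension $r\in[k-1]$ satisfies
$$\nu(V)\le\frac{2r}{3k}.\tag{7}$$
For $r\le k/30$ this follows from Lemma 10, since $e^{-q/100}\le2/(3k)$. For $k/30<r\le k-r_0$ it follows from Lemma 9(a). For $r>k-r_0\ge0.9k$ it follows from Lemma 9(b).

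Let $n=p+1=k(d+1)+2$. Condition (i) then says that no proper subspace $V$ contains the patterns of more than $(d+1)\dim V$ samples. It suffices to check subspaces spanned by sample patterns. For $V=0$, the condition fails with probability at most $ne^{-q/100}$.

For $r\in[k-1]$, choose $r$ samples, in at most $n^r$ ways, and condition on their patterns spanning a given $r$-dimensional subspace $V$. The number of other samples with pattern in $V$ is binomial. By (7), its mean is at most $2rn/(3k)\le3dr/4$. By (1), it reaches $dr$ with probability at most $e^{-dr/32}$. So (i) fails with probability at most
$$ne^{-q/100}+\sum_{r\ge1}\big(ne^{-d/32}\big)^r.$$

Since $\eta\ge1/5$ and $n\ge kd$, Lemma 13 shows that (ii) fails with probability at most $2e^{-n/25}$. For large $C$, all the failure probabilities, including those for the weights, sum to at most $e^{-q/C}$. Outside these events, Proposition 7 gives $\tau\le p+1$. ∎

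## Appendix E. Details on deep networks

*Proof of Theorem 12.* We may assume that all entries of $\lambda$ are nonzero.

**Step 1: $\kappa$ is finite.** At a regular tuple, the kernel of the Jacobian has dimension $\sum_lk_l$. It contains the infinitesimal rescalings of the hidden neurons. Any nontrivial combination of these changes $\lambda$, namely the outgoing weights of the last layer that it involves. So the rescalings are independent and span the kernel, and every nonzero kernel vector changes $\lambda$.

If $\kappa=\infty$, there is $u\ne0$ with $\langle u,\nabla g_\lambda\rangle=0$ on every linear region. Then the direction $(uu^T,0)$ is in the kernel and does not change $\lambda$, a contradiction.

**Step 2: recovery with $k$ inputs.** Every function computed by the architecture with $k$ inputs has a representative in which each hidden neuron has a unit vector of incoming weights and bias. To obtain it, normalize layer by layer, and replace a neuron whose incoming vector is zero by one whose outgoing weights are zero. These representatives form a definable set of dimension $p_0$.

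Fix a tuple $Z$ of $p_0$ points. The label vectors that infinitely many representatives produce on $Z$ form a set of dimension less than $p_0$. Near any $(M,\lambda)$ for which $Z$ is regular, the label map is a submersion, so the preimage of this set is null.

By Fubini's theorem, almost every $\lambda$ has an invertible $M$ with the following property: for almost every $Z$ that is regular for $(M,\lambda)$, only finitely many functions of the architecture interpolate on $Z$. The substitution $z\mapsto Mz$ transfers this property to $M=I$.

Fix such a $\lambda$ that is nondegenerate, and put $z_j=Wx_j$. The regular tuples form a nonempty open set. So almost surely one of the consecutive blocks of $p_0$ samples is regular, and it leaves finitely many candidate functions. Each wrong candidate differs from $g_\lambda$ on an open set, so a later sample refutes it.

Hence $g_\lambda$ is determined among networks with $k$ inputs after an almost surely finite time $\tau_0$. The law of $\tau_0$ does not depend on $d$.

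**Step 3: the threshold.** Let $n=\lceil(1+\epsilon)\kappa d\rceil$. With probability tending to one, $n\ge\tau_0$ and the conclusion of Theorem 4(a) holds. Every interpolant then has $W'=MW$ for some $M$. So it is a network in the $k$ variables $Wx$, and it equals $f$ by Step 2.

Let $n=\lfloor(1-\epsilon)\kappa d\rfloor$. With probability tending to one, Theorem 4(b) gives an interpolant with a different row space. Since $\kappa<\infty$, the gradients of $f$ span $\operatorname{row}(W)$, whereas those of the interpolant lie in $\operatorname{row}(W')$. So the interpolant does not compute $f$. Therefore $\tau/d\to\kappa$ in probability. ∎
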